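\documentclass[reprint,amsmath,amssymb,aps,prl,floatfix]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{c_{\rm Lip}}

\begin{document}

\title{Smooth encoders for Lipschitz representations of fermionic wavefunctions\\
(the ancilla needs order $dN$ dimensions)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A wavefunction of $N$ fermions can be written as a readout function of symmetric features and $c$ antisymmetric ones, the coordinates of an ancilla particle. In the plane, $c=2$ suffices for a continuous readout. We consider particles in a ball and smooth antisymmetric features, and ask that every smooth wavefunction have a \emph{Lipschitz} readout. We prove that the least possible $c$ lies between $dN/10$ and $2dN+1$ in every dimension $d\ge2$. In the plane it equals $N$ for odd $N$, and is $N-1$ or $N$ for even $N$. The lower bounds allow arbitrary symmetric features, and the upper bounds use polynomials. We also find the best H\"older exponent available with two smooth antisymmetric features in the plane. It decays as $(4\sqrt2/3)N^{-1/2}$ and is attained by the filled lowest Landau level.
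\end{abstract}

\maketitle

On a line, Fermi statistics can be factored out of a wavefunction~\cite{Girardeau}: a smooth antisymmetric function is the Vandermonde polynomial times a smooth symmetric function. This factorization fails in higher dimensions, where particles can approach a collision in many inequivalent ways. Neural network wavefunctions~\cite{FermiNet,PauliNet} have renewed interest in how many antisymmetric ingredients are then needed.

Chen and Lu~\cite{ChenLu} represented every continuous antisymmetric function through polynomially many fixed features, and Ye \emph{et al.}~\cite{Ye} used $dN+1$ fixed antisymmetric factors. Recently, Fu~\cite{Fu} introduced the parity-graded representation
\begin{equation}
\psi(\bm R)=f\big(\bm\xi(\bm R),\bm\eta(\bm R)\big),\qquad \bm R=(\bm r_1,\dots,\bm r_N). \label{rep}
\end{equation}
Here $\bm\xi\in\R^m$ is symmetric, the \emph{signature encoder} $\bm\eta\in\R^c$ is antisymmetric and vanishes only at collisions, and the readout $f$ is continuous and odd in $\bm\eta$. One may regard $\bm\eta$ as the position of an ancilla attached to $N$ bosons. In the plane, a quantum Hall wavefunction gives $c=2$ for every $N$. Later work used few fixed determinants for uniform approximation~\cite{FermiSets} and for approximation in Sobolev norms~\cite{CarleoRossi}.

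Examples in Refs.~\cite{ChenLu,Fu} show that $f$ can be less regular than $\psi$. This matters because the modulus of continuity of $f$ controls how errors in the features reach the wavefunction. Bi-Lipschitz features avoid the loss of Lipschitz continuity~\cite{DLM}, but they cannot be smooth~\cite{CIM}. Encoders built from polynomials, Gaussian orbitals or networks with smooth activations are smooth, and these works do not determine how many such features a Lipschitz readout requires.

In this work, we show that the number is of order $dN$, the dimension of the whole configuration space. In the plane it is exactly $N$ for odd $N$, against two for a continuous readout. The lower bound is a parity obstruction. The ways in which an odd number of planar fermions can collide form an algebraic variety of odd degree, so an encoder with too few components vanishes too fast along some real collision. For the matching upper bound, we show that whatever the symmetric power sums fail to resolve is described by the same variety. Finally, we compute exactly how much regularity is lost by keeping $c=2$.

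\section{Regularity of the Readout}

Let $d,N\ge2$, and let $\Omega=B^N$ with $B\subset\R^d$ the closed unit ball. A function on $\Omega$ is \emph{smooth} if it extends to a $C^\infty$ function on $\R^{dN}$. We take $\psi$ real, since real and imaginary parts can be treated separately. We write $u\lesssim v$ for $u\le Cv$ with $C$ independent of the configurations. A prime denotes evaluation at a second configuration $\bm R'$.

Let $\bm\eta:\Omega\to\R^c$ be smooth and antisymmetric, and let $\bm\xi:\Omega\to\R^m$ be any symmetric map. For $0<\alpha\le1$, we call the pair \emph{$\alpha$-regular} if every smooth antisymmetric $\psi$ has a representation \eqref{rep} with $f$ H\"older continuous of exponent $\alpha$. Let $\cL(d,N)$ be the least $c$ for which a $1$-regular pair exists.

\textbf{Theorem 1.} Let $b$ be the largest odd integer not exceeding $N/2$. Then
\begin{equation}
\max\{2\lceil N/2\rceil-1,\ (d-3)b+1\}\le\cL(d,N)\le 2dN+1. \label{main}
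\end{equation}
In particular, $\cL(d,N)\ge dN/10$. Moreover $\cL(2,N)\le N$, so that
\begin{equation}
\cL(2,N)=N\qquad\text{for odd }N.
\end{equation}
Both upper bounds hold with polynomial features and $m=2dN+1$. In the plane, each of the $N$ components of $\bm\eta$ can be a single real Slater determinant.

To state the second result, list the monomials in two variables by increasing degree, $1,x,y,x^2,\dots$, and let $\mu(N)$ be the sum of the first $N$ degrees. This is the least degree of a nonzero antisymmetric polynomial of $N$ planar particles. If $N=n(n+1)/2+j$ with $0\le j\le n$, then
\begin{equation}
\mu(N)=\tfrac13(n-1)n(n+1)+jn. \label{mu}
\end{equation}
Put
\begin{equation}
\alpha_N=\mu(N)\Big/\binom N2\ \sim\ \frac{4\sqrt2}{3\sqrt N}.
\end{equation}
With $z_i=x_i+iy_i$, the quantum Hall encoders of Ref.~\cite{Fu} are
\begin{equation}
\eta_1+i\eta_2=V^q e^{-\sum_i|z_i|^2},\qquad V=\prod_{i<j}(z_i-z_j), \label{QH}
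\end{equation}
where $q$ is an odd positive integer. We call $\bm\xi$ \emph{bi-Lipschitz} if $|\bm\xi-\bm\xi'|$ is bounded above and below by positive multiples of $\min_{\sigma\in S_N}|\bm R'-\sigma\bm R|$. Sorted projections onto sufficiently many generic directions give an example~\cite{BHS}.

\textbf{Theorem 2.} Let $d=2$.

(a) Every $\alpha$-regular pair with $c=2$ has $\alpha\le\alpha_N$.

(b) For the encoder \eqref{QH}, the largest possible exponent is $\alpha_N/q$. It is attained with every bi-Lipschitz $\bm\xi$. If $q\ge3$ or $N\ge21$, it is also attained with the multisymmetric power sums.

We first reduce regularity to an inequality between finitely many functions. Let $\bm p(\bm R)$ be the vector of multisymmetric power sums of degrees $1,\dots,N$, which generate all symmetric polynomials~\cite{Weyl}. Let $P$ be the space of one-particle polynomials of degree at most $N$, with the monomials as an orthonormal basis. Write $e(\bm r)\in P^*$ for evaluation at $\bm r$, and define
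\begin{equation}
\Phi(\bm R)=e(\bm r_1)\wedge\dots\wedge e(\bm r_N).
\end{equation}
The components of $\Phi$ are the Slater determinants of monomial orbitals. By polynomial interpolation, $\Phi$ vanishes only at collisions.

\textbf{Property 1.} Every smooth antisymmetric function has the form $\psi=\bm a(\bm p)\cdot\Phi$ with $\bm a$ smooth. If $\psi$ is a polynomial, $\bm a$ can be chosen polynomial.

\emph{Proof.} For each $\bm u\in\R^d$, the number $\bm u\cdot\bm r_i$ is a root of $\prod_j(t-\bm u\cdot\bm r_j)$. Comparing coefficients in $\bm u$ expresses each monomial of degree $N$ in $\bm r_i$ through lower monomials in $\bm r_i$, with symmetric coefficients. Hence any polynomial is a combination, with symmetric coefficients, of monomials of degree less than $N$ in each particle. Antisymmetrizing proves the polynomial case. For the smooth case we use two theorems on linear actions of compact groups. Generators of the polynomial equivariant maps also generate the smooth equivariant maps over the smooth invariants~\cite{Poenaru}, and smooth invariants are smooth functions of generating polynomial invariants~\cite{Schwarz}. $\square$

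\textbf{Property 2.} If $(\bm\xi,\bm\eta)$ is $\alpha$-regular, then
\begin{equation}
|\Phi|\lesssim|\bm\eta|^\alpha\quad\text{on }\Omega. \label{dom}
\end{equation}
Conversely, the pair is $\alpha$-regular if $|\bm p-\bm p'|\lesssim|\bm\xi-\bm\xi'|$ and
\begin{equation}
|\Phi-\Phi'|\lesssim\big(|\bm\xi-\bm\xi'|+|\bm\eta-\bm\eta'|\big)^\alpha. \label{suff}
\end{equation}

\emph{Proof.} A transposition fixes $\bm\xi$ and reverses $\psi$ and $\bm\eta$. A H\"older readout therefore gives $|\psi|\lesssim|\bm\eta|^\alpha$, which we apply to each component of $\Phi$. For the converse, Property 1 gives $|\psi-\psi'|\lesssim|\bm p-\bm p'|^\alpha+|\Phi-\Phi'|$. Thus \eqref{rep} defines a H\"older function on the image of the features. Extend it to $\R^{m+c}$ with the same exponent~\cite{McShane}, and take its odd part in $\bm\eta$. $\square$

\section{Dimension of the Ancilla}

This section proves the lower bounds in Theorem 1. Assume that $\bm\eta$ is smooth and satisfies $|\Phi|\lesssim|\bm\eta|$. Smoothness enters through the following linearization.

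\textbf{Property 3.} Let $N_0\le N$ and $2\le d_0\le d$, and let $\Phi_0$ be the vector $\Phi$ for $N_0$ particles in $\R^{d_0}$. There are a real matrix $A$ with $c$ rows and a constant $\kappa>0$ such that
\begin{equation}
|A\Phi_0|\ge\kappa|\Phi_0| \label{lin}
\end{equation}
whenever all $N_0$ particles are close enough to the origin.

\emph{Proof.} Confine the first $N_0$ particles to $\R^{d_0}$. Fix the others at distinct nonzero positions $a_j$ on the $x$ axis in $B$, and put $\chi=\prod_j(x-a_j)$. The determinant with orbitals
\[
\chi\phi_1,\dots,\chi\phi_{N_0},\ 1,x,\dots,x^{N-N_0-1}
\]
is block triangular. It equals $\det[\phi_k(\bm r_i)]_{i,k\le N_0}$ times a factor that is nonzero at the origin. By Property 1, the restricted encoder therefore satisfies $|\Phi_0|\lesssim|\bm\eta|$ near the origin. Property 1 also writes it as $\bm\eta=A(\bm R)\Phi_0$ with a continuous matrix $A(\bm R)$. Replacing this matrix by $A=A(0)$ makes an error $o(|\Phi_0|)$. $\square$

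We must therefore understand the limiting directions of $\Phi_0$ at a collision.

\subsection{The Variety of Collisions}

For integers $\nu,b\ge1$, let $Q_{\nu,b}$ be the set of $b$-dimensional quotient modules $M$ of $\C[x,y]^\nu$ on which $x$ and $y$ are nilpotent. Monomials of degree at least $b$ act as zero on $M$. Hence $M^*$ is a $b$-dimensional subspace of a fixed finite-dimensional space, and its Pl\"ucker vector embeds $Q_{\nu,b}$ in a projective space. This is the punctual Quot scheme, which we give its reduced structure.

We use the theorem that $Q_{\nu,b}$ is an \emph{irreducible projective variety of dimension $\nu b-1$}. It is due to Brian\c{c}on~\cite{Briancon} for $\nu=1$, where $Q_{1,b}$ is the punctual Hilbert scheme, and is proved for all $\nu$ in Ref.~\cite{EL}.

Let $v_1,\dots,v_\nu$ be the generators of $M$. The condition that $v_1,xv_1,\dots,x^{b-1}v_1$ form a basis defines a dense open set $U\cong\C^{\nu b-1}$. Its coordinates are the coefficients of polynomials $g,h_2,\dots,h_\nu$ of degree less than $b$, where
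\[
yv_1=g(x)v_1,\quad g(0)=0,\qquad v_k=h_k(x)v_1.
\]
Set $h_1=1$. For $\bm\phi\in\C[x,y]^\nu$, define functionals $\ell_x$ and $\lambda_j$ by
\[
\ell_x(\bm\phi)=\sum_kh_k(x)\,\phi_k(x,g(x))=\sum_{j\ge0}\lambda_j(\bm\phi)\,x^j.
\]
The Pl\"ucker vector of $M$ is $t(g,h)=\lambda_0\wedge\dots\wedge\lambda_{b-1}$. On polynomials of bounded degree, expansion in $\tau$ gives
\begin{equation}
\ell_\tau\wedge\ell_{2\tau}\wedge\dots\wedge\ell_{b\tau}
=C_b\,\tau^{\binom b2}\big(t(g,h)+O(\tau)\big), \label{limit}
\end{equation}
where $C_b=\prod_{1\le i<j\le b}(j-i)\ne0$. A real point of $U$ thus describes $b$ real particles colliding along the curve $y=g(x)$, each carrying an internal vector $\bm h(x)\in\R^\nu$. For $\nu=1$ we write $s(g)$ in place of $t(g,h)$.

\textbf{Property 4.} If $b$ is odd, then $Q_{\nu,b}$ has odd degree.

For $\nu=1$ the degree $b^{b-2}$ can be read from Haiman's work~\cite{Haiman98}. We give a direct proof for all $\nu$. It uses the tower of projective bundles familiar from flag Hilbert schemes~\cite{Negut,GNR}.

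\emph{Proof.} We first drop the requirement that $x$ and $y$ commute. We build smooth projective varieties $T_i$ carrying bundles $M_i$ of rank $i$, with maps $v:\C^\nu\to M_i$ and endomorphisms $X,Y$, such that
\[
(v,X,Y):\ \C^\nu\oplus M_i\oplus M_i\longrightarrow M_i
\]
is surjective. Let $F_i$ be the kernel, of rank $\nu+i$.

Start with $T_0$ a point and $M_0=0$. Let $T_{i+1}\to T_i$ be the bundle of hyperplanes $H\subset F_i$, and set
\[
L_{i+1}=F_i/H,\qquad M_{i+1}=(\C^\nu\oplus M_i\oplus M_i)/H.
\]
Then $M_{i+1}/L_{i+1}=M_i$. The new $v$ is induced by the first summand. The new $X$ and $Y$ are the projection to $M_i$ followed by the maps induced by the second and third summands. They lift the old $X,Y$ and annihilate $L_{i+1}$.

On $T_b$, both operators move the filtration $K_j=\ker(M_b\to M_j)$ by one step. They are therefore nilpotent, and the image of $v$ generates $M_b$. Their commutator is a section of the bundle $\mathcal E$ of endomorphisms that move the filtration by at least two steps. With $\zeta_j=c_1(L_j)$, its top Chern class is
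\[
c_{\rm top}(\mathcal E)=\prod_{k\ge j+2}(\zeta_k-\zeta_j).
\]
Moreover,
\[
\dim T_b-\operatorname{rank}\mathcal E=(\nu-1)b+\tbinom b2-\tbinom{b-1}2=\nu b-1.
\]
The class $c_{\rm top}(\mathcal E)$ is represented by a cycle of dimension $\nu b-1$ on the zero set of $[X,Y]$ (Ref.~\cite{Fulton}, Sec.~14.1). That zero set maps to $Q_{\nu,b}$, and the hyperplane bundle pulls back to $\det M_b$. By irreducibility, the cycle pushes forward to an integer multiple of $[Q_{\nu,b}]$. Hence $\deg Q_{\nu,b}$ divides
\begin{equation}
J=\int_{T_b}c_{\rm top}(\mathcal E)\,(\zeta_1+\dots+\zeta_b)^{\nu b-1}.
\end{equation}

The Chern roots of $F_i$ are $\zeta_1,\dots,\zeta_i$ and $\nu$ zeros. Integration over the fibers of $T_{i+1}\to T_i$ thus sends a polynomial $G(\zeta)$, with $\zeta=\zeta_{i+1}$, to the coefficient of $\zeta^{-1}$ in
\[
\frac{G(\zeta)}{\zeta^\nu\prod_{j\le i}(\zeta-\zeta_j)},
\]
expanded in powers of $1/\zeta$. The factors of $c_{\rm top}(\mathcal E)$ with $k=i+1$ cancel all factors with $j<i$. For $i\ge1$, the remaining rule sends $\zeta_{i+1}^l$ to $\zeta_i^{l-\nu}$ if $l\ge\nu$, and to zero otherwise. In the last step, $\zeta_1^{\nu-1}$ integrates to one.

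Consequently a monomial $\zeta_1^{l_1}\cdots\zeta_b^{l_b}$ of degree $\nu b-1$ contributes one if all proper partial sums of
\[
l_b-\nu,\ l_{b-1}-\nu,\ \dots,\ l_1-\nu
\]
are nonnegative, and zero otherwise. These integers sum to $-1$. By the cycle lemma~\cite{DM}, exactly one of their $b$ cyclic shifts qualifies: the shift beginning just after the first minimum of the partial sums. Multinomial coefficients are invariant under shifts and sum to $b^{\nu b-1}$. Therefore $J=b^{\nu b-2}$, which is odd. $\square$

We turn odd degree into a real zero by a classical argument, used by Behrend for bilinear equations~\cite{Behrend}.

\textbf{Property 5.} Let $\mathcal Y$ be an irreducible complex projective variety of dimension $n$, defined over $\R$, and let $\mathcal U$ be a dense open subset defined over $\R$. Fix $n$ real linear systems without complex base points whose intersection number on $\mathcal Y$ is odd. For a dense set of real choices of one equation from each system, the equations have a common real solution in $\mathcal U$.

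\emph{Proof.} By Bertini's theorem, a nonempty Zariski-open set of choices gives distinct solutions, all in $\mathcal U$, whose number is the intersection number. The real choices in this set are dense among all real choices. Complex conjugation permutes an odd number of solutions and so fixes one. $\square$

\subsection{Two Dimensions}

Let $N_0=2\lceil N/2\rceil-1$, the largest odd integer not exceeding $N$, and apply Property 3 with $d_0=2$. Place the particles at $(j\tau,g(j\tau))$, $j=1,\dots,N_0$, and let $\tau\to0$. Equations \eqref{lin} and \eqref{limit} give
\[
|A\,s(g)|\ge\kappa|s(g)|\qquad\text{for every real }g.
\]

Suppose $c\le N_0-1$, and add zero rows until $A$ has $N_0-1$ rows. The inequality holds with $\kappa/2$ for every nearby matrix. But $Q_{1,N_0}$ has dimension $N_0-1$ and odd degree. By Property 5, some nearby real matrix annihilates $s(g)$ for a real $g$. This contradiction proves $c\ge N_0$, for every $d\ge2$.

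\subsection{All Dimensions}

The second lower bound in \eqref{main} is trivial for $d\le3$. Let $d\ge4$, write $\R^d=\R^2\times\R^\nu$ with $\nu=d-2$, and let $b\le N/2$ be odd. We form $b$ tight pairs whose transverse separations play the role of the internal vectors $\bm h$.

Apply Property 3 with $N_0=2b$ and $d_0=d$. Put $\bm w_j=(j\tau,g(j\tau))$ and $\bm u_j=\bm h(j\tau)$, and place the particles at
\[
(\bm w_j,0),\qquad(\bm w_j,\epsilon\bm u_j),\qquad j=1,\dots,b.
\]
As $\epsilon\to0$,
\[
\epsilon^{-b}\Phi_0\longrightarrow
\pm\Big(\bigwedge_je(\bm w_j,0)\Big)\wedge\Big(\bigwedge_j\partial_{\bm u_j}e(\bm w_j,0)\Big).
\]
The first factor involves only orbitals of transverse degree zero. The second involves only orbitals of transverse degree one, which are $\nu$-tuples of planar polynomials, and on these $\partial_{\bm u_j}e(\bm w_j,0)=\ell_{j\tau}$. The wedge of the two factors can therefore be identified with their tensor product. Letting $\tau\to0$, we obtain $c$ real bilinear forms satisfying
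\begin{equation}
\big|A\big(s(g)\otimes t(g,h)\big)\big|\ge\kappa\,|s(g)|\,|t(g,h)| \label{bil}
\end{equation}
for all real $g,h$.

Let $\mathcal Y\subset Q_{1,b}\times Q_{\nu,b}$ be the closure of the set $\mathcal U$ of pairs $([s(g)],[t(g,h)])$ with complex $g,h$. It has dimension $n=\nu b-1$ and maps birationally to $Q_{\nu,b}$. Let $H_0,H_1$ be the hyperplane classes of the two factors. By Property 4, $\int_{\mathcal Y}H_1^n$ is odd. Also $H_0^b=0$, because $\dim Q_{1,b}=b-1$. Expanding $H_1^n=((H_0+H_1)-H_0)^n$ shows that
\[
\int_{\mathcal Y}(H_0+H_1)^{n-k}H_0^k\quad\text{is odd for some }k\le b-1.
\]

Apply Property 5 to $n-k$ bilinear equations and $k$ linear equations in $s$. If $c\le n-k$, padding and perturbing $A$ as before contradicts \eqref{bil}. Thus
\[
c\ge n-k+1\ge(\nu-1)b+1=(d-3)b+1.
\]

This proves the lower bound in \eqref{main}. Its first term is at least $N/2$, which is at least $dN/10$ for $d\le5$. The largest admissible $b$ is at least $N/5$, so the second term is at least $dN/10$ for $d\ge6$.

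\section{Lipschitz Representation}

We now construct the features. The bound $2dN+1$ follows from a standard generic projection argument; compare Ref.~\cite{DymGortler}.

\textbf{Property 6.} For any polynomial map $F$ on $\Omega$, there is a real matrix $L$ with $2dN+1$ rows such that $|F-F'|\lesssim|LF-LF'|$.

\emph{Proof.} The closure of the set of unit vectors $(F-F')/|F-F'|$ is compact and semialgebraic, of dimension at most $2dN$. The matrices annihilating a given unit vector have codimension $2dN+1$. A generic matrix therefore annihilates no vector of this set, and compactness gives the inequality. $\square$

Applying this to $\bm p$ and to $\Phi$ gives $\bm\xi$ and $\bm\eta$ with $2dN+1$ components each. They form a $1$-regular pair by Property 2.

To reach $c=N$ in the plane, we use the fact that $\bm\eta$ only needs to resolve the differences $\Phi-\Phi'$ that are much larger than $\bm p-\bm p'$. These have a special form. Call an exterior vector \emph{decomposable} if it is a single wedge product, possibly zero.

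\textbf{Property 7.} Let $E,E'$ range over a bounded set of real matrices of fixed size with $N$ columns, and put $\epsilon=\|EE^T-E'E'^T\|$, in the Frobenius norm. The difference between the wedge products of their columns lies within $O(\epsilon)$ of a decomposable vector.

\emph{Proof.} We use the Procrustes alignment, as in low-rank matrix recovery~\cite{Tu}. Choose an orthogonal matrix $O$ such that, with $F=E'O$, the matrix $E^TF$ is symmetric and positive semidefinite. Put $\Sigma=E+F$ and $\Delta=E-F$. Then $\Sigma^T\Delta$ is symmetric, and
\begin{gather*}
\Sigma^T\Sigma-\Delta^T\Delta=4E^TF\ge0,\\
EE^T-E'E'^T=\tfrac12(\Sigma\Delta^T+\Delta\Sigma^T).
\end{gather*}
The second identity gives
\[
2\epsilon^2=\|\Sigma\Delta^T\|^2+\operatorname{tr}\big[(\Sigma^T\Delta)^2\big]\ge\|\Sigma\Delta^T\|^2.
\]

Multiply $E$ and $F$ on the right by a common rotation so that the columns $\sigma_j$ of $\Sigma$ are orthogonal and have nonincreasing lengths. This leaves the wedge products unchanged. The columns $\delta_j$ of $\Delta$ then satisfy
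\[
|\delta_j|\le|\sigma_j|,\qquad\sum_j|\sigma_j|^2|\delta_j|^2\le2\epsilon^2.
\]
The two wedge products are $2^{-N}\bigwedge_j(\sigma_j+\delta_j)$ and $\pm2^{-N}\bigwedge_j(\sigma_j-\delta_j)$. In their expansions, a term containing some $\delta_j$ with $j<N$ has norm $O(|\delta_j||\sigma_N|)=O(\epsilon)$. All other terms have the common factor $\sigma_1\wedge\dots\wedge\sigma_{N-1}$, so any combination of them is decomposable. $\square$

\textbf{Property 8.} Let $d=2$. Suppose that $\bm R_n,\bm R_n'\to0$ and
\[
\frac{|\bm p_n-\bm p_n'|}{|\Phi_n-\Phi_n'|}\to0,\qquad
\frac{\Phi_n-\Phi_n'}{|\Phi_n-\Phi_n'|}\to t.
\]
Then $[t]\in Q_{1,N}$.

\emph{Proof.} For an antisymmetric polynomial $\psi=\bm a(\bm p)\cdot\Phi$, the limit
\[
\Lambda(\psi)=\lim_n\frac{\psi(\bm R_n)-\psi(\bm R_n')}{|\Phi_n-\Phi_n'|}=\bm a(0)\cdot t
\]
exists. For every symmetric polynomial $G$ it satisfies
\begin{equation}
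\Lambda(G\psi)=G(0)\Lambda(\psi). \label{eigen}
\end{equation}

Identify Slater determinants with wedge products of orbitals, so that $\Lambda$ is a nonzero alternating $N$-form on $\R[x,y]$. Apply Property 7 to the matrices that evaluate the monomials of degree at most $k$ at the particles, for any fixed $k$. The entries of $EE^T$ are symmetric polynomials, so $\epsilon\lesssim|\bm p-\bm p'|$. Decomposable vectors form a closed cone, and hence $\Lambda$ is decomposable on each space of orbitals of bounded degree.

Choose orbitals with $\Lambda(\phi_1\wedge\dots\wedge\phi_N)=1$, and define $\lambda_j(\phi)$ by replacing $\phi_j$ with $\phi$ in this expression. Decomposability gives $\Lambda=\lambda_1\wedge\dots\wedge\lambda_N$ in every bounded degree, and thus on all of $\R[x,y]$.

Let $I=\bigcap_j\ker\lambda_j$. Multiplication by $G=\sum_iu(\bm r_i)$ acts on a wedge product by multiplying one orbital at a time by $u$ and summing. Apply \eqref{eigen} to $\phi_1\wedge\dots\wedge\phi_N$ with $\phi_j$ replaced by some $\phi\in I$. Every term still containing $\phi$ vanishes, leaving $\lambda_j(u\phi)=0$. Hence $I$ is an ideal of codimension $N$.

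Applied to $\phi_1\wedge\dots\wedge\phi_N$ itself, \eqref{eigen} says that multiplication by $u$ on $\R[x,y]/I$ has trace $Nu(0)$. All positive powers of $x$ and $y$ have trace zero, so both are nilpotent. The complexified quotient is a point of $Q_{1,N}$, and its Pl\"ucker vector is $t$. $\square$

We can now finish the proof of Theorem 1. A Slater determinant with orbitals in $P$ is a linear form in $\Phi$. Its value at a given complex point of $Q_{1,N}$ is a nonzero polynomial in the orbital coefficients. Real orbitals can therefore be chosen to make it nonzero at any finite set of such points. Choose $N$ determinants successively, each nonzero somewhere on every irreducible component of the common zero set of its predecessors. Since $\dim Q_{1,N}=N-1$, the resulting matrix $A$ with $N$ rows annihilates no point of $Q_{1,N}$.

For some $\delta>0$ we then have
\[
|\Phi-\Phi'|\lesssim|\bm p-\bm p'|+|A\Phi-A\Phi'|\qquad\text{on }\delta\Omega.
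\]
Otherwise there would be sequences as in Property 8 with $At=0$. Define $\bm\eta(\bm R)=A\Phi(\delta\bm R)$, whose components are again Slater determinants. The components of $\bm p$ and $\Phi$ are homogeneous, so rescaling gives
\[
|\Phi-\Phi'|\lesssim|\bm p-\bm p'|+|\bm\eta-\bm\eta'|\qquad\text{on }\Omega.
\]
With $\bm\xi=L\bm p$ from Property 6, Property 2 shows that the pair is $1$-regular. It has $5N+1$ polynomial features in total. Theorem 1 is proved.

\section{Quantum Hall Encoders}

We turn to Theorem 2. Throughout this section $d=2$, and we write $\eta=\eta_1+i\eta_2$.

\textbf{Property 9.} Every smooth two-component signature encoder vanishes at $\bm R=0$ to order at least $\binom N2$.

\emph{Proof.} The first homology of the collision-free configuration space has a basis $\gamma_{ij}$, dual to the winding numbers of $z_i-z_j$. Along $\gamma_{ij}$, two nearby particles turn once about their midpoint. Half a turn reverses $\eta$, and the second half repeats the change of phase. The winding number $w$ of $\eta$ along $\gamma_{ij}$ is therefore odd. By antisymmetry it is the same for all pairs. Along a rigid rotation $e^{i\theta}\bm R$, every $z_i-z_j$ winds once, so $\eta$ winds $w\binom N2$ times. Each of $\eta_1,\eta_2$ thus has at least $2\binom N2$ zeros on this loop.

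Suppose a component $\eta_a$ has a nonzero leading Taylor term $h$ of degree $k$. Choose a collision-free $\bm R$ with $h(\bm R)\ne0$. As $\tau\to0$, the function $\tau^{-k}\eta_a(\tau e^{i\theta}\bm R)$ converges, with all its $\theta$ derivatives, to $h(e^{i\theta}\bm R)$. This is a nonzero trigonometric polynomial with at most $2k$ zeros, counted with multiplicity. By Rolle's theorem, the approximating functions have at most $2k$ zeros for small $\tau$. Hence $k\ge\binom N2$. $\square$

In an $\alpha$-regular pair, \eqref{dom} makes $\eta$ a signature encoder. One component of $\Phi$ is homogeneous of degree $\mu(N)$. Along a generic ray $\tau\bm R$, Eq.~\eqref{dom} and Property 9 give $\tau^{\mu(N)}\lesssim\tau^{\alpha\binom N2}$. This proves Theorem 2(a). The encoder \eqref{QH} vanishes to order $q\binom N2$, which gives $\alpha\le\alpha_N/q$ in the same way.

For attainment, we show that no hierarchy of nested collisions is worse than this uniform collapse.

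\textbf{Property 10.} On $\Omega$, one has $|\Phi|\lesssim|V|^{\alpha_N}$.

\emph{Proof.} First, $\alpha_k$ is nonincreasing for $k\ge2$. Write $k=n(n+1)/2+j$ as in \eqref{mu}, so that $\mu(k+1)=\mu(k)+n$. The inequality $\alpha_{k+1}\le\alpha_k$ is equivalent to $(k-1)n\le2\mu(k)$. It holds because the difference is $jn+n(n-1)(n-2)/6$.

Given a collision-free configuration, build a spanning tree by repeatedly joining the closest two particles in different components. Let the edge vectors be $\bm v_1,\dots,\bm v_{N-1}$, with lengths $\rho_1\le\dots\le\rho_{N-1}\le2$. Let $\pi_j$ count the pairs of particles first connected at step $j$. Each such pair is at distance at least $\rho_j$, so $|V|\ge\prod_j\rho_j^{\pi_j}$.

Expand a component of $\Phi$ in the linear coordinates $\bm r_1,\bm v_1,\dots,\bm v_{N-1}$. Consider a monomial in this expansion, of degree $n_j$ in $\bm v_j$. An antisymmetric polynomial vanishes to order at least $\mu(k)$ wherever $k$ particles coincide. Thus, for each component $\mathcal C$ of the forest at step $j$, the monomial has degree at least $\mu(|\mathcal C|)$ in the edges of $\mathcal C$. Summing over components,
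\[
\sum_{i\le j}n_i\ge\sum_{\mathcal C}\mu(|\mathcal C|)
\ge\alpha_N\sum_{\mathcal C}\binom{|\mathcal C|}2=\alpha_N\sum_{i\le j}\pi_i.
\]
The numbers $\log(2/\rho_j)$ are nonnegative and nonincreasing. Summation by parts gives
\[
\prod_j(\rho_j/2)^{n_j}\le\prod_j(\rho_j/2)^{\alpha_N\pi_j}\le|V|^{\alpha_N}.
\]
There are finitely many trees and monomials, so the claim follows. $\square$

Now let $\eta$ be the encoder \eqref{QH} and put $\beta=\alpha_N/q$, so that $|\Phi|\lesssim|\eta|^\beta$. We verify \eqref{suff}. Set
\[
\vartheta=|\bm\xi-\bm\xi'|^\beta,\qquad W=|\Phi|,
\]
labeling the two configurations so that $W\ge|\Phi'|$. Let $\rho$ be the smallest interparticle distance in $\bm R$. Since $\Phi$ is Lipschitz and vanishes at collisions, $W\lesssim\rho$. Fix a large constant $K$. If $W\le K\vartheta$, then $|\Phi-\Phi'|\le2K\vartheta$ and we are done. Otherwise, we claim that
\begin{equation}
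|\bm R'-\sigma\bm R|\lesssim\vartheta\lesssim\rho/K\qquad\text{for some }\sigma\in S_N, \label{match}
\end{equation}
with constants independent of $K$.

For bi-Lipschitz $\bm\xi$ this is immediate. Suppose instead that $\bm\xi=\bm p$, with $q\ge3$ or $N\ge21$. Since $\alpha_2=1$ and $\alpha_{21}=1/3$, we have $\beta\le1/3$, and hence $|\bm p-\bm p'|/W^2\lesssim\vartheta$. Cramer's rule, applied to the largest component of $\Phi$, gives orbitals $\phi_i\in P$ with $\phi_i(\bm r_j)=\delta_{ij}$ and coefficients $O(1/W)$. Compare the sums of $\phi_i\phi_k$ and of $z\phi_i\phi_k$ over the two configurations. For the matrix $D_{ij}=\phi_i(\bm r_j')$, this gives
\[
DD^T=1+O(\vartheta),\quad
D\operatorname{diag}(z_j')D^T=\operatorname{diag}(z_j)+O(\vartheta).
\]
Thus $\operatorname{diag}(z_j')$ is similar to $\operatorname{diag}(z_j)+O(\vartheta)$. For large $K$ the Gershgorin discs of the latter matrix are disjoint, so each contains exactly one $z_j'$. This proves \eqref{match}.

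If $\sigma$ is even, \eqref{match} gives $|\Phi-\Phi'|\lesssim\vartheta$. If $\sigma$ is odd, it gives $\eta'=-\eta\,(1+O(1/K))$. Then $|\eta-\eta'|\ge|\eta|$ for large $K$, and
\[
|\Phi-\Phi'|\le2W\lesssim|\eta|^\beta\le|\eta-\eta'|^\beta.
\]
In all cases \eqref{suff} holds with exponent $\beta$, which completes the proof of Theorem 2.

\section{Discussion}

The obstructions are realized by free fermions. The lower bounds use only Eq.~\eqref{dom}. Up to a Gaussian factor, the components of $\Phi$ are linear combinations of finitely many eigenstates of noninteracting fermions in an isotropic harmonic trap. For any smooth encoder below the lower bound in \eqref{main}, one of these eigenstates has no Lipschitz readout. For a smooth two-component signature encoder in the plane, a ground state of the trap already forces $\alpha\le\alpha_N$.

The bounds of Theorem 1 also apply to expansions $\psi=\sum_{a=1}^c\varphi_a\eta_a$ with fixed smooth real antisymmetric $\eta_a$ and \emph{bounded} symmetric $\varphi_a$. Such an expansion implies $|\psi|\lesssim|\bm\eta|$. Conversely, under this inequality one may take $\varphi_a=\psi\eta_a/|\bm\eta|^2$ wherever $\bm\eta\ne0$. The inequality also survives $L^2$ limits with uniformly bounded $\varphi_a$. Hence, when approximation schemes such as those of Refs.~\cite{FermiSets,CarleoRossi} use fewer fixed smooth real components than our lower bound, their bosonic factors must grow without bound for some smooth target as the error tends to zero. This is compatible with their density theorems.

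Smoothness of the encoder is essential. The nonsmooth planar encoder $\eta=\rho V/|V|$ satisfies $|\Phi|\lesssim|\eta|$. With a bi-Lipschitz $\bm\xi$, the argument following Eq.~\eqref{match} then gives a Lipschitz readout with $c=2$. A small ancilla therefore requires a singularity in either the encoder or the readout. At the other extreme, if the features and the readout must all be polynomial, then $\bm\eta$ must generate all antisymmetric polynomials over the symmetric ones. In the plane, Haiman's theorem~\cite{Haiman02} shows that this takes $\frac1{N+1}\binom{2N}N$ components.

We have not decided between $N-1$ and $N$ for even $N$ in the plane, or found the leading constant for $d\ge3$. We also give no estimate of how the Lipschitz constants grow with $N$. Finally, the best planar exponent is $\alpha_N$ at $c=2$ and $1$ at $c=N$, and it remains open how it rises between these two points.

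\end{document}
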